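# On the annealed entropy of smooth cuts on a manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of samples needed to learn a smooth decision boundary on a manifold is controlled by the annealed entropy, the logarithm of the expected number of ways in which such boundaries split a random sample. We determine this quantity to leading order, including the constant. On a $d$-dimensional manifold, for all but countably many bounds on the condition number, it is $(E+o(1))\,n^{(d-1)/(d+1)}$, where $E$ is the supremum of a curvature integral over the admissible cuts. On surfaces we find the integrand in closed form. On the round sphere we evaluate $E$ for an explicit interval of condition numbers.

## 1 Introduction

When data lie on a manifold $\mathcal M\subset\mathbb R^m$, a classifier is naturally described by the hypersurface along which it cuts $\mathcal M$. Narayanan and Niyogi [18] graded such classifiers by the condition number of the cut. They showed that the resulting classes can have infinite VC dimension, and that they are nevertheless learnable under a bounded density because their annealed entropy is sublinear.

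Throughout, $\mathcal M$ is smooth, compact, without boundary and of dimension $d\ge2$. Samples come from a measure $\mathcal P$ with a continuous density $\rho$ relative to the unnormalized Riemannian volume.

**Definition 1 (Condition Number)** *The reach of a compact set $P\subset\mathbb R^m$ is the supremum of the $r$ for which every point at distance less than $r$ from $P$ has a unique nearest point in $P$. Its reciprocal is the condition number.*

**Definition 2** *A $\tau$-cut is a compact $d$-dimensional $C^1$ submanifold with boundary $S\subseteq\mathcal M$ such that $\partial S$ has reach at least $\tau$. Both $S$ and $\partial S$ may be disconnected or empty. The indicators of the $\tau$-cuts form the class $\mathcal C_\tau$.*

This is the class of [18], with the understanding that the label changes across the boundary. That paper uses the annealed entropy only through an upper bound. We ask for its value.

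**[Question:]** In how many ways, on average, do $\tau$-cuts split $n$ random points, and how does the geometry of $\mathcal M$ enter the answer?

We obtain three results.

1. In every dimension, the annealed entropy divided by $n^{(d-1)/(d+1)}$ converges to a variational constant $E(\tau)$, for all but countably many $\tau$ (Theorem 7).

2. On surfaces the local problem is exactly solvable (Theorem 8). Let $k_g$ and $k_n$ be the geodesic and normal curvatures of $\partial S$. Then
$$E(\tau)=\sup_S\int_{\partial S}\Big(\frac{\rho\, b\,(r-1)(r+2)^2}{4}\Big)^{1/3}ds,\qquad b=\sqrt{\tau^{-2}-k_n^2},\quad r=\sqrt{4-3k_g^2/b^2}.$$

3. For uniform samples from the two-dimensional sphere of radius $\kappa$, and every $\tau\in[3\kappa/4,\kappa)$, the annealed entropy is asymptotic to
$$2\pi^{2/3}\big(\kappa^2/\tau^2-1\big)^{1/6}\,n^{1/3}$$
(Corollary 9). This quantifies the transition from finite to infinite VC dimension at $\tau=\kappa$ found in [18]. On every surface, $E(\tau)\sim2^{-1/3}\tau^{-4/3}\int_{\mathcal M}\rho^{1/3}$ as $\tau\to0$ (Corollary 10).

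## 2 Preliminaries

**Definition 3 (Annealed Entropy)** *Write $N(\Lambda,Z)$ for the number of labelings that a class $\Lambda$ induces on a finite set $Z$. When $Z$ consists of $n$ independent samples from $\mathcal P$, put $H_{ann}(\Lambda,\mathcal P,n):=\ln\mathbb E\,N(\Lambda,Z)$.*

**Theorem 4 (Federer [9], Thm 4.18)** *A compact $C^1$ submanifold $P\subset\mathbb R^m$ has reach at least $\tau$ if and only if*
$$\operatorname{dist}(y-x,T_xP)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in P.\tag{1}$$

Equivalently, $P$ avoids every open ball of radius $\tau$ tangent to it. Such manifolds are uniformly $C^{1,1}$: within distance $c\tau$ of any of its points, $P$ is the graph over the tangent space of a map with $(C/\tau)$-Lipschitz derivative [9, 14, 16].

By the *curvature* of a submanifold at a point we mean the largest length of $\mathrm{II}(v,v)$, where $\mathrm{II}$ is its second fundamental form in $\mathbb R^m$ and $v$ is a unit tangent vector. Under (1) it is at most $1/\tau$. All conditions on second derivatives are meant almost everywhere.

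**Theorem 5 (Kolmogorov and Tikhomirov [13])** *The $C^{1,1}$ functions on a unit cube in $\mathbb R^D$ with $|f|,|\nabla f|,\|\nabla^2f\|\le M$ can be covered by $\exp(C_{D,M}\,\eta^{-D/2})$ uniform balls of radius $\eta$, for every $\eta\le1$.*

### 2.1 Remarks

Optimizing Theorem 11 of [18] bounds the annealed entropy by $n^{(d+1)/(d+2)}$, up to a logarithmic factor. The better exponent $(d-1)/(d+1)$ is what the metric entropy of smooth boundaries gives [7, 13, 17], and we do not claim it as new. Those methods lose constant factors. The contribution here is the existence of the limit and its value.

The closest exact results that we know concern one-sided constraints. For monotone boundaries, counting labelings amounts to counting monotone subsequences of a random permutation; see Lifschitz and Pittel [15] and [6, Ch. 13]. For convex boundaries it amounts to counting subsets in convex position. This is governed by Bárány's affine perimeter formula [2], whose version for convex chains under non-uniform densities is due to Bates and Sen [3]. Variational formulas for chains in non-uniform samples go back to Deuschel and Zeitouni [5]. In a different regime, Opper [19] calculated the annealed entropy of hyperplanes with a margin.

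Monotonicity and convexity can be tested on consecutive pairs or triples of points, whereas a two-sided curvature bound cannot. For such bounds, Arias-Castro, Donoho, Huo and Tovey [1] found the order of magnitude of a different quantity, the largest number of sample points on one curve. As $k_g\to b$, our integrand is asymptotic to $3(\rho(b-k_g)/4)^{1/3}$, which matches the constant that [2] yields for convex curves.

We borrow Poissonization and factorization over small pieces from [18]. Lemma 16 is a form of the cell-counting recursion of Cover and Zaslavsky [4, 21]. Lemma 17 is a form of the classical solution of Markov's moment problem [12, Ch. VIII]. We prove both in the versions needed.

Three things are left open: the behavior at discontinuities of $E$, a closed form for the integrand when $d\ge3$, and whether $\mathbb E\ln N$ has the same asymptotics as $\ln\mathbb EN$.

## 3 Counting Smooth Class Boundaries

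**Notation 1** *Let $D=d-1$, $\alpha=D/(D+2)$ and $I_\ell=[-\ell/2,\ell/2]^D$. For a uniformly bounded class $\mathcal F$ of functions on a cube $I$, let $G_\lambda(\mathcal F)$ be the expected number of labelings $(x,y)\mapsto\mathbf 1[y\le f(x)]$, $f\in\mathcal F$, of a Poisson process of intensity $\lambda$ on $I\times\mathbb R$.*

*For a set $K$ of quadratic forms, $K^\eta$ is its closed $\eta$-neighborhood in operator norm. The class $\mathcal W(K,\ell)$ consists of the $C^{1,1}$ functions $w$ on $\mathbb R^D$ that vanish outside $I_\ell$ and have $\nabla^2w\in K$.*

**Definition 6 (Entropy density)** *For a compact convex set $K$ of quadratic forms with $0\in K$, let*
$$\sigma_0(K):=\lim_{L\to\infty}L^{-D}\ln G_1(\mathcal W(K,L)),\qquad\sigma(K):=\inf_{\eta>0}\sigma_0(K^\eta).$$

Lemma 11 shows that the limit exists and does not depend on the orthonormal basis. By construction, $\sigma$ is monotone and upper semicontinuous in the Hausdorff metric.

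Let $S$ be a $\tau$-cut with boundary $P$ and outward unit normal $\nu$ in $\mathcal M$. The second fundamental form of $P$ at $p$ splits orthogonally as $A_p\nu+B_p$, where $A_p$ is scalar valued and $B_p$ is the second fundamental form of $\mathcal M$. Hence $A_p$ lies in the compact convex set
$$\mathcal K_\tau(p):=\{A:\ A(v,v)^2+|B_p(v,v)|^2\le\tau^{-2}\ \text{ for all unit }v\in T_pP\}.$$
Define
$$e(p):=\rho(p)^\alpha\,\sigma(\mathcal K_\tau(p)-A_p),\qquad\mathcal E_\tau(S):=\int_Pe,\qquad E(\tau):=\sup_{\tau\text{-cuts }S}\mathcal E_\tau(S).$$
The function $E$ is nonincreasing. We write $E(\tau+)$ for its limit from the right.

**Theorem 7** *For every $\tau>0$,*
$$E(\tau+)\le\liminf_{n\to\infty}\frac{H_{ann}(\mathcal C_\tau,\mathcal P,n)}{n^\alpha}\le\limsup_{n\to\infty}\frac{H_{ann}(\mathcal C_\tau,\mathcal P,n)}{n^\alpha}\le E(\tau)<\infty.$$
*In particular, the limit exists and equals $E(\tau)$ for all but countably many $\tau$. Moreover, $E(\tau+)>0$ whenever the boundary of some cut has reach greater than $\tau$ and meets $\{\rho>0\}$.*

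When $d=2$ we have $\mathcal K_\tau(p)=[-b,b]$ and $A_p=k_g$, so the next theorem gives the formula in the introduction.

**Theorem 8** *Let $d=2$ and $|k|\le b$. With the convention $\Phi(0,0)=0$,*
$$\sigma([-b-k,\,b-k])=\Phi(k,b):=\Big(\frac b4(r-1)(r+2)^2\Big)^{1/3},\qquad r=\sqrt{4-3k^2/b^2}.$$

We draw two consequences before proving these theorems. Since $2r^3-(r-1)(r+2)^2=(r-2)^2(r+1)$, we have
$$\Phi(k,b)\le(4b)^{1/3}\sqrt{1-3k^2/(4b^2)},\quad\text{with equality at }k=0.\tag{2}$$

**Corollary 9** *Let $\mathcal P$ be uniform on the two-dimensional sphere of radius $\kappa$, and let $3\kappa/4\le\tau<\kappa$. Then*
$$\lim_{n\to\infty}n^{-1/3}H_{ann}(\mathcal C_\tau,\mathcal P,n)=2\pi^{2/3}(\kappa^2/\tau^2-1)^{1/6}.$$

**Proof:** Rescale so that $\kappa=1$. Then $\rho=1/(4\pi)$ and $b^2=\tau^{-2}-1\le7/9$. A hemisphere has $\mathcal E_\tau=2\pi(b/\pi)^{1/3}$, which is the stated value and is continuous in $\tau$. It remains to show that no $\tau$-cut does better.

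Let the boundary $P$ have total length $L>0$. We first use the tube argument of [11]. An open spherical cap of angular radius $\beta=\arcsin\tau$ tangent to $P$ lies in a tangent Euclidean ball of radius $\tau$, so it misses $P$. The normal geodesics of length less than $\beta$ are therefore disjoint. They sweep out the area
$$\int_P\int_{-\beta}^{\beta}(\cos t-k_g\sin t)\,dt\,ds=2L\tau,$$
so $L\le2\pi/\tau<4\pi\tau$. Each component has length at least $2\pi\tau$ by Fenchel's theorem, so $P$ is connected. If $L\le2\pi$, then (2) finishes the proof.

Otherwise put $\mu=2\pi/L\in[3/4,1)$, and expand the arclength parametrization as $\gamma(s)=\sum_jc_je^{ij\mu s}$. Let $V$ be the mean of $k_g^2$ on $P$. Parseval's identity gives
$$\sum|c_j|^2=1,\qquad\sum(j\mu)^2|c_j|^2=1,\qquad\sum(j\mu)^4|c_j|^2=1+V.$$
Every integer satisfies $(j^2-1)(j^2-4)\ge0$, so $1+V-5\mu^2+4\mu^4\ge0$. Thus
$$V\ge(1-\mu^2)(4\mu^2-1)\ge\tfrac54(1-\mu^2)\ge\tfrac43b^2(1-\mu^2).$$
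By (2) and Jensen's inequality, $\mathcal E_\tau(S)\le(b/\pi)^{1/3}L\mu=2\pi(b/\pi)^{1/3}$. ■

**Corollary 10** *On every surface, $\tau^{4/3}E(\tau)\to2^{-1/3}\int_{\mathcal M}\rho^{1/3}$ as $\tau\to0$.*

**Proof:** Fix $\epsilon\in(0,1)$, and let $P$ bound a $\tau$-cut. For small $\tau$, an open geodesic disc of radius $(1-\epsilon)\tau$ tangent to $P$ at $p$ lies in the open Euclidean ball of radius $\tau$ about $p\pm\tau\nu$. Indeed, in normal coordinates at $p$ magnified by $1/\tau$, the two regions are tangent at the origin and converge smoothly, uniformly in $p$ and $\nu$, to discs of radii $1-\epsilon$ and $1$.

So the normal exponential map of $P$ is injective for $|t|<(1-\epsilon)\tau$. Its Jacobian is $1-k_gt+O(\tau^2)$. Integrating gives
$$2(1-\epsilon)\tau\int_P\rho^{1/3}\le\int_{\mathcal M}\rho^{1/3}+o(1),$$
uniformly over cuts. Since $\Phi\le(4/\tau)^{1/3}$ by (2), the upper bound follows.

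For the lower bound, cover all but $\epsilon$ of the area by finitely many disjoint closed geodesic annuli, with radii below the injectivity radius. Fill each with the largest possible even number of concentric circles at spacing $2(1+\epsilon)\tau$. Their union $P$ bounds a union of thin annuli.

Each circle has reach bounded below and curvature bounded above, independently of $\tau$. For small $\tau$, distinct circles are at Euclidean distance at least $2\tau$, where (1) is automatic. So $P$ bounds a $\tau$-cut. Along it, $\Phi=(1+o(1))(4/\tau)^{1/3}$. Finally, $2(1+\epsilon)\tau\int_P\rho^{1/3}$ is a Riemann sum for the integral of $\rho^{1/3}$ over the chosen annuli. ■

### 3.1 Overview of the Proofs of Theorems 7 and 8

The argument has five steps.

1. Superadditivity yields the entropy density in flat space.
2. Almost all of a boundary is covered by boxes in which it is nearly quadratic. There, a cutoff turns any nearby cut into a member of some $\mathcal W(K,\ell)$. Together with compactness, this gives the upper bound.
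3. Conversely, members of $\mathcal W(K,\ell)$ can be inserted independently into the boxes along a cut of reach greater than $\tau$. This gives the lower bound.
4. For $d=2$, counting labelings is the same as counting subsets that can be interpolated. We parametrize the interpolated values by piecewise parabolas whose second derivative alternates between $b$ and $-b$.
5. The Jacobian of this parametrization is the volume of a set of interlacing sequences. This turns the count into a renewal equation, which we solve.

### 3.2 The entropy density

Let $\mathcal U(M,\ell)$ be the class of $C^{1,1}$ functions on $I_\ell$ with $|f|\le M\ell^2$, $|\nabla f|\le M\ell$ and $\|\nabla^2f\|\le M$.

**Lemma 11** *(a) If $\lambda\ell^{D+2}\ge1$, then $\ln G_\lambda(\mathcal U(M,\ell))\le C_{D,M}\,\ell^D\lambda^\alpha$.*

*(b) The limit $\sigma_0(K)$ exists, is finite and is independent of the orthonormal basis. It is positive if $0$ is interior to $K$. For every continuous $q$ on $I_\ell$,*
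$$\lim_{\lambda\to\infty}\lambda^{-\alpha}\ln G_\lambda(q+\mathcal W(K,\ell))=\ell^D\sigma_0(K).$$

**Proof:** The map $(x,y)\mapsto(tx,t^2y)$ preserves the Hessians of graphs and multiplies volume by $t^{D+2}$. So for both $\mathcal U$ and $\mathcal W$, the count depends on $\lambda$ and $\ell$ only through $\lambda\ell^{D+2}$.

For (a), take $\ell=1$. A uniform ball of radius $\eta$ induces at most $2^X$ labelings, where $X$ is Poisson with mean $2\eta\lambda$, and $\mathbb E2^X=e^{2\eta\lambda}$. Apply Theorem 5 with $\eta=\lambda^{-2/(D+2)}$.

For (b), functions with Hessians in $K$ that are supported in non-overlapping cubes can be added, and the samples above those cubes are independent. Hence
$$\ln G_1(\mathcal W(K,L))\ge\lfloor L/L_0\rfloor^D\ln G_1(\mathcal W(K,L_0)).$$
The limit therefore exists and equals the supremum over $L$. It is finite by (a), and positive as soon as some $\mathcal W(K,L_0)$ contains a nonzero function. Packing $I_L$ with translates of a rotated cube shows in the same way that the orientation of the cube is immaterial. The last assertion follows from the scaling above and the volume-preserving shear $(x,y)\mapsto(x,y-q(x))$. ■

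### 3.3 Constructing charts along a cut

Let $S$ be a $\tau$-cut and $p\in P=\partial S$. Choose an orthonormal basis $(v_i)$ of $T_pP$, and define a chart and a box by
$$\psi(x,y)=\exp_p\Big(\sum_ix_iv_i+y\nu\Big),\qquad R(p,\ell)=\psi(I_\ell\times[-\ell/2,\ell/2]).$$
For small $\ell$, uniformly in $p$, the set $S\cap R(p,\ell)$ has the form $\{y\le g(x)\}$, where $g$ is $C^{1,1}$, $g(0)=0$ and $\nabla g(0)=0$.

Call $p$ *regular* if $A_p\in\mathcal K_\tau(p)$ and
$$\nabla g(x)=A_px+o(|x|),\qquad\lim_{\ell\to0}\ell^{-D}\int_{P\cap R(p,\ell)}e=e(p).$$
Almost every point is regular, by the theorems of Rademacher and Lebesgue. At such a point we put $q(x)=A_p(x,x)/2$. We will use three standard facts.

*Covering.* Prescribe a positive threshold for $\ell$ at each regular point. Since $\operatorname{vol}(P\cap R)\ge c\,(\operatorname{diam}R)^D$ for small boxes $R$, Vitali's theorem [8, Thm 1.10] applies. It gives finitely many pairwise disjoint boxes, with regular centers and sides below the thresholds, that cover $P$ up to volume less than any given $\epsilon$.

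*Compactness.* The uniform graph property bounds $\operatorname{vol}(\partial S)$ over all $\tau$-cuts. With the Arzelà–Ascoli theorem, it also shows that every sequence of boundaries has a subsequence converging in Hausdorff distance, and locally in $C^1$ as graphs. The limit $P$ satisfies (1). A further subsequence fixes the limiting label on each component of $\mathcal M\setminus P$, so $P$ bounds a $\tau$-cut.

Thus the $\tau$-cuts form a compact space under the metric $\operatorname{vol}(S\triangle S')$. As $S'\to S$ in this space, $S'$ eventually agrees with $S$ outside any given neighborhood of $\partial S$. In any given small box, it has the form $\{y\le f(x)\}$ with $f\to g$ in $C^1$.

*Cutoffs.* Take two concentric cubes whose sides differ by $\epsilon\ell$, where $\epsilon<1$. There is a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the smaller cube and supported in the interior of the larger, whose first and second derivatives are $O((\epsilon\ell)^{-1})$ and $O((\epsilon\ell)^{-2})$. Hence
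$$|u|\le\delta\ell^2,\ \ |\nabla u|\le\delta\ell\quad\Longrightarrow\quad\|\nabla^2(\chi u)-\chi\nabla^2u\|\le C\delta/\epsilon^2.\tag{3}$$

**Lemma 12** *Fix $p\in P$ and $\eta>0$. For small enough $\zeta$, the following hold for a $C^{1,1}$ graph $\Gamma(x)=\psi(x,f(x))$ wherever $|x|,|f|,|\nabla f|\le\zeta$.*

1. *If its curvature is at most $1/\tau$, then $\|\nabla^2f\|\le2/\tau$ and $\nabla^2f\in\mathcal K_\tau(p)^\eta$. For the first conclusion, $\zeta$ can be chosen independently of $p$.*
2. *If $\nabla^2f\in\mathcal K_\tau(p)^\eta$, then its curvature is at most $1/\tau+2\eta$.*

**Proof:** For a unit vector $v$, the second fundamental form in the direction of $\partial_v\Gamma$ is the normal part of $\partial_v^2\Gamma/|\partial_v\Gamma|^2$. Since $\nabla^2\psi(0)=B_p$, this equals
$$B_p(v,v)+\nabla^2f(v,v)\,\nu+O\big(\zeta(1+\|\nabla^2f\|)\big),$$
uniformly in $p$. The first two terms are orthogonal. This proves the second statement and the norm bound in the first.

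It also shows that, in the first case, $\nabla^2f\in\mathcal K_t(p)$ for some $t<\tau$ that tends to $\tau$ as $\zeta\to0$. The compact sets $\mathcal K_t(p)$ decrease to $\mathcal K_\tau(p)$, so they eventually lie in $\mathcal K_\tau(p)^\eta$. ■

**Lemma 13** *Let $P$ have reach greater than $\tau$, and let $\tau_1>\tau$. Let $Q$ be a $C^{1,1}$ submanifold of curvature at most $1/\tau_1$. If $Q$ is the image of $P$ under a map sufficiently $C^1$-close to the inclusion, then $Q$ has reach at least $\tau$.*

**Proof:** Choose $\zeta\in(0,1)$ with $(1+\zeta^2)/(1-\zeta)\le\tau_1/\tau$. Because $P$ is compact and $C^1$, there is $r_0>0$ with the following property for all $Q$ close enough to $P$. Near each $x\in Q$, the manifold $Q$ is the graph of a $C^{1,1}$ map $F$ over the $r_0$-ball of $T_xQ$, with $\|\nabla F\|\le\zeta$, and this graph contains all points of $Q$ within distance $r_0$ of $x$.

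A vector orthogonal to $T_xQ$ keeps at least the fraction $1-\zeta$ of its length when projected onto any normal space of the graph. So for unit $v$,
$$|\nabla^2F(v,v)|\le\frac{1+\zeta^2}{(1-\zeta)\tau_1}\le\frac1\tau.$$
Integrating along almost every ray gives $|F(u)|\le|u|^2/(2\tau)$. This proves (1) for pairs at distance less than $r_0$.

For pairs in $P$ at distance at least $r_0/2$, inequality (1) holds with a uniform positive margin. It therefore persists for all remaining pairs in $Q$. ■

### 3.4 Proof of Theorem 7

Let $\Pi_\lambda$ be the Poisson process on $\mathcal M$ with intensity measure $\lambda\mathcal P$. Constants $C$ may depend on $\mathcal M$, $\rho$ and $\tau$, but not on $\epsilon$. By Lemma 11, $\sigma(\mathcal K_\tau(p)-A_p)\le C$. The volumes of the boundaries are bounded, so $E(\tau)<\infty$.

**Lemma 14 (Localization)** *For every $\tau$-cut $S$ and $\epsilon\in(0,1)$, there is a neighborhood $\mathcal N$ of $S$ among the $\tau$-cuts with*
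$$\limsup_{\lambda\to\infty}\lambda^{-\alpha}\ln\mathbb EN(\mathcal N,\Pi_\lambda)\le\mathcal E_\tau(S)+C\epsilon^\alpha.$$

**Proof:** Let $p$ be regular and put $K=\mathcal K_\tau(p)-A_p$. Choose $\eta$ with $\sigma_0(K^{2\eta})\le\sigma(K)+\epsilon$. Then choose $\delta$ so that the error in (3) is at most $\eta$.

Take $\ell$ small, and then $S'$ close to $S$. The function $f$ describing $S'$ over $I_{2\ell}$ satisfies
$$|f-q|\le\delta\ell^2,\qquad|\nabla(f-q)|\le\delta\ell,\qquad\nabla^2(f-q)\in K^\eta,$$
by regularity and Lemma 12. Let $\chi$ be a cutoff between $I_\ell$ and $I_{(1+\epsilon)\ell}$. Since $K^\eta$ is convex and contains $0$, (3) gives
$$\chi\cdot(f-q)\in\mathcal W(K^{2\eta},(1+\epsilon)\ell).$$
For small $\ell$, the intensity in the chart is at most $\lambda(\rho(p)+\epsilon)$. Adding sample points cannot decrease the number of labelings. So by Lemma 11(b), for a small enough neighborhood $\mathcal N$ and $R=R(p,\ell)$,
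$$\begin{aligned}\limsup_\lambda\lambda^{-\alpha}\ln\mathbb EN(\mathcal N,\Pi_\lambda\cap R)&\le(1+\epsilon)^D\ell^D(\rho(p)+\epsilon)^\alpha(\sigma(K)+\epsilon)\\&\le\int_{P\cap R}(e+C\epsilon^\alpha).\end{aligned}\tag{4}$$

Choose finitely many disjoint boxes of this kind that cover $P$ up to volume less than $\epsilon$. The part $P_0$ of $P$ outside their interiors is compact and has volume less than $\epsilon$. For small $\ell$, cover $P_0$ by the interiors of boxes of side $\ell$ centered on a maximal $\ell/4$-separated subset.

The balls in $P$ of radius $\ell/8$ about these centers are disjoint, and lie in a neighborhood of $P_0$ of volume less than $2\epsilon$. So there are at most $C\epsilon\ell^{-D}$ new boxes. In each, the cuts close to $S$ are described by functions in $\mathcal U(M,\ell)$, with $M$ depending only on $d$ and $\tau$. By Lemma 11(a), the left side of (4) is at most $C\ell^D$ for each new box.

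Take $\mathcal N$ small enough to serve for all the boxes, and so that its members agree with $S$ outside them. Assign each remaining sample point to the first box containing it. The number of labelings is at most the product of the numbers for these parts, and the factors are independent. Summing the bounds proves the lemma. ■

**Lemma 15 (Insertion)** *If $S$ is a $\tau'$-cut and $\tau'>\tau$, then*
$$\liminf_{\lambda\to\infty}\lambda^{-\alpha}\ln\mathbb EN(\mathcal C_\tau,\Pi_\lambda)\ge\mathcal E_{\tau'}(S).$$

**Proof:** Define $e$ and regular points using $\tau'$. Fix $\epsilon\in(0,1)$, and $\eta>0$ with $1/\tau_1:=1/\tau'+2\eta<1/\tau$. At a regular point $p$ put $K=\mathcal K_{\tau'}(p)-A_p$. With a cutoff $\chi$ between $I_{(1-\epsilon)\ell}$ and $I_\ell$, consider the functions
$$f=g+\chi\cdot(q-g)+w,\qquad w\in\mathcal W(K^\eta,(1-\epsilon)\ell).$$

On the inner cube, $f=q+w$, so $\nabla^2f\in\mathcal K_{\tau'}(p)^\eta$. The same inclusion holds on the rest of $I_\ell$ when $\ell$ is small. Indeed, (3) puts $\nabla^2f$ within $\eta/2$ of $(1-\chi)\nabla^2g+\chi A_p$, which lies in $\mathcal K_{\tau'}(p)^{\eta/2}$ by Lemma 12 and convexity.

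Also $f=g$ near $\partial I_\ell$, and $|f|=O(\ell^2)$ and $|\nabla f|=O(\ell)$ uniformly in $w$. Hence the graph of $f$ stays in the box and, by Lemma 12, has curvature at most $1/\tau_1$. We may assume that the intensity in the chart is at least $(1-\epsilon)\rho(p)\lambda$.

Choose disjoint boxes $R(p_i,\ell_i)$ of this kind that cover $P$ up to volume $\epsilon$. In each, replace $\{y\le g\}$ by $\{y\le f\}$, with an arbitrary choice of $w$. The new boundary is the image of $P$ under a map within $O(\max\ell_i)$ of the inclusion in $C^1$. If the boxes are small enough, Lemma 13 shows that every set obtained in this way is a $\tau$-cut.

The labelings in different boxes can thus be combined freely, and the samples in them are independent. By Lemma 11(b) and $\sigma_0(K^\eta)\ge\sigma(K)$, the lower limit is at least
$$(1-\epsilon)^{D+\alpha}\sum_i\ell_i^D\,e(p_i)\ge\mathcal E_{\tau'}(S)-C\epsilon.\qquad■$$

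Finitely many of the neighborhoods in Lemma 14 cover all $\tau$-cuts, and $N$ is subadditive in the class. The two lemmas therefore give the inequalities of Theorem 7 for Poisson samples.

To remove the Poissonization, put $a_n=\exp H_{ann}(\mathcal C_\tau,\mathcal P,n)$, a nondecreasing sequence. Then
$$\mathbb EN(\mathcal C_\tau,\Pi_n)\ge a_n\,\mathbb P[\,|\Pi_n|\ge n\,],$$
and the probability tends to $1/2$. This gives the upper bound, and in particular $a_j\le\exp(Cj^\alpha)$.

Now let $\lambda=(1-\epsilon)n$. Chernoff's bound gives $\mathbb P[\,|\Pi_\lambda|=j\,]\le e^{-c_\epsilon j}$ for $j>n$, so
$$\mathbb EN(\mathcal C_\tau,\Pi_\lambda)\le a_n+\sum_{j>n}e^{Cj^\alpha-c_\epsilon j}=a_n+o(1).$$
Letting $\epsilon\to0$ gives the lower bound.

Finally, suppose that $S$ is a $\tau'$-cut whose boundary meets $\{\rho>0\}$, and let $\tau<\tau_1<\tau'$. The set $\mathcal K_{\tau_1}(p)-A_p$ contains the ball of radius $1/\tau_1-1/\tau'$ about $0$. Lemma 11(b) then gives $E(\tau+)\ge\mathcal E_{\tau_1}(S)>0$. Theorem 7 is proved.

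### 3.5 Proof of Theorem 8

From now on $D=1$.

**Lemma 16 (Interpolation)** *Let $\mathcal F$ be a nonempty compact convex set of continuous functions on $[0,L]$. Then, with the term $j=0$ equal to $1$,*
$$G_1(\mathcal F)=\sum_{j\ge0}\int_{0<x_1<\dots<x_j<L}\operatorname{vol}_j\{(f(x_1),\dots,f(x_j)):f\in\mathcal F\}\,dx.$$

**Proof:** Let $Y\subset\mathbb R^n$ be compact and convex. We claim that, for almost every $y\in\mathbb R^n$, the following two numbers agree:

- the number of patterns $(\mathbf 1[y_i\le z_i])_{i\le n}$ with $z\in Y$;
- the number of sets $J\subseteq\{1,\dots,n\}$ such that some $z\in Y$ has $z_i=y_i$ for all $i\in J$.

This is clear if $n=0$ or $Y$ is empty. In general, let $Y'$ be the projection of $Y$ onto the first $n-1$ coordinates, and let $Y''$ be its slice at $z_n=y_n$. The second count for $Y$ is the sum of those for $Y'$ and $Y''$, according to whether $n\notin J$ or $n\in J$.

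For the first count, each pattern on the first $n-1$ coordinates defines a convex subset of $Y$, on which $z_n$ ranges over an interval. Unless $y_n$ is an endpoint of one of these finitely many intervals, the pattern has two extensions exactly when $Y''$ realizes it. So the first count obeys the same recursion. Induction and Fubini's theorem prove the claim.

Condition on the abscissae of the Poisson points in a rectangle containing all the graphs. By the claim, the number of labelings almost surely equals the number of subsets of the sample that lie on the graph of some $f\in\mathcal F$. The expected number of such subsets of size $j$ is the $j$th term above. ■

Fix $b>0$, and let $T_j=\{0<t_0<\dots<t_j<L\}$. For $t\in T_j$, let $\omega_t$ be the function with values $\pm b$ that starts at $+b$ and changes sign at each $t_i$.

**Lemma 17 (Switching points)** *Let $\mathbf u:[0,L]\to\mathbb R^{j+1}$ be continuous. Suppose that $\Delta(t)=\det(\mathbf u(t_0),\dots,\mathbf u(t_j))$ is nonnegative on $T_j$ and not identically zero. Put*
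$$Y=\Big\{\int_0^L\omega\,\mathbf u:\ |\omega|\le b\Big\},\qquad\Psi(t)=\int_0^L\omega_t\,\mathbf u.$$
*Then for every continuous $F$,*
$$\int_YF(z)\,dz=(2b)^{j+1}\int_{T_j}F(\Psi(t))\,\Delta(t)\,dt.$$

**Proof:** First suppose that $\mathbf u$ extends continuously to $\mathbb R$ with $\Delta>0$ on all increasing tuples. Given at most $j$ points of $(0,L)$, there is then a vector $\xi$ such that $\xi\cdot\mathbf u$ vanishes on $[0,L]$ exactly at those points, and changes sign at each. To find it, add points beyond $L$ to obtain $a_1,\dots,a_j$, and use $\det(\mathbf u(a_1),\dots,\mathbf u(a_j),\mathbf u(\cdot))$.

The absolute Jacobian of $\Psi$ is $(2b)^{j+1}\Delta>0$. So it suffices to show that $\Psi$ maps $T_j$ bijectively onto the interior of $Y$.

Let $t\ne t'$, with $t_0\le t_0'$. The difference $\omega_t-\omega_{t'}$ vanishes on $(0,t_0)$, is nonzero on some interval, and has the sign of $\omega_t$ wherever it is nonzero. Choose $\xi$ so that $\xi\cdot\mathbf u$ has the sign of $\omega_t$ on $(t_0,L)$. Then $\xi\cdot(\Psi(t)-\Psi(t'))>0$, so $\Psi$ is injective.

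Extend $\Psi$ continuously to $\overline{T_j}$. For $t\in\partial T_j$, the function $\omega_t$ has at most $j$ sign changes, so it equals $b\operatorname{sgn}(\xi\cdot\mathbf u)$ for some $\xi\ne0$. Then $\Psi(t)$ maximizes $\xi$ over $Y$, and lies in $\partial Y$. Thus $\Psi(T_j)$ is open, and relatively closed in the interior of the convex set $Y$. It is therefore the whole interior.

In the general case, put $\mathbf u_\epsilon(t)=\int_0^L\phi_\epsilon(t-s)\mathbf u(s)\,ds$, where $\phi_\epsilon$ is the Gaussian density of variance $\epsilon$. The Gaussian kernel is strictly totally positive [12, Ch. I]: $\det(\phi_\epsilon(t_i-s_l))>0$ for increasing tuples. By the Cauchy–Binet formula,
$$\Delta_\epsilon(t)=\int_{T_j}\det(\phi_\epsilon(t_i-s_l))\,\Delta(s)\,ds>0,$$
so the identity holds for $\mathbf u_\epsilon$. As $\epsilon\to0$, we have $\mathbf u_\epsilon\to\mathbf u$ boundedly on $(0,L)$, and the corresponding convex sets converge to $Y$ in Hausdorff distance. Both sides pass to the limit. ■

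Let $\mathcal F_{L,v}$ be the class of $C^{1,1}$ functions on $[0,L]$ with
$$f(0)=f'(0)=0,\qquad f'(L)=v,\qquad|f''|\le b.$$
For $h\in\mathbb R$, put $Z(L,h)=\int_{-bL}^{bL}e^{hv}G_1(\mathcal F_{L,v})\,dv$.

**Lemma 18 (Renewal)** *As $L\to\infty$, $L^{-1}\ln Z(L,h)$ converges to the unique root $\theta(h)>|h|b$ of*
$$(\theta^2-h^2b^2)^2=4b\theta.\tag{5}$$

**Proof:** Fix $0<x_1<\dots<x_j<L$. When $f(0)=f'(0)=0$,
$$(f(x_1),\dots,f(x_j),f'(L))=\int_0^Lf''\,\mathbf u,\qquad\mathbf u(t)=\big((x_1-t)_+,\dots,(x_j-t)_+,1\big).$$
Subtract from each column of $\Delta$, except the last, the column that follows it. Expanding along the last row gives
$$\Delta(t)=\det\Big(\int_{t_{l-1}}^{t_l}\mathbf 1[s<x_i]\,ds\Big)_{i,l=1}^j=\int_{t_0<s_1<t_1<\dots<s_j<t_j}\det\big(\mathbf 1[s_l<x_i]\big)\,ds.$$
Each row of the last matrix consists of ones followed by zeros, and the number of ones is nondecreasing in $i$. Its determinant is therefore $1$ if row $i$ has exactly $i$ ones for every $i$, and $0$ otherwise. Up to null sets, the condition is $s_1<x_1<s_2<\dots<s_j<x_j$. In particular, Lemma 17 applies.

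Set $s_0=0$ and $s_{j+1}=L$. Lemmas 16 and 17 give
$$Z(L,h)=\sum_{j\ge0}(2b)^{j+1}\int\exp\Big(h\int_0^L\omega_t\Big)\,dx\,dt\,ds.$$
The integration is over $s_0<s_1<\dots<s_{j+1}$, with $t_i\in(s_i,s_{i+1})$ for $0\le i\le j$ and $x_i\in(s_i,s_{i+1})$ for $1\le i\le j$.

Given the $s_i$, this integral factors. On $(s_i,s_{i+1})$ the function $\omega_t$ switches exactly once, at $t_i$. If this interval has length $l$, then whichever way the switch goes, $t_i$ contributes
$$2b\int_0^le^{\pm hb(2t-l)}\,dt=\int_{-bl}^{bl}e^{hv}\,dv=:a(l).$$
The variable $x_i$ contributes a factor $l$. With $a_1(l)=l\,a(l)$, we obtain
$$Z(\cdot,h)=\sum_{j\ge0}a*a_1^{*j}.$$

For $\theta>|h|b$,
$$\int_0^\infty e^{-\theta l}a(l)\,dl=\frac{2b}{\theta^2-h^2b^2},\qquad\int_0^\infty e^{-\theta l}a_1(l)\,dl=\frac{4b\theta}{(\theta^2-h^2b^2)^2}.$$
The second integral decreases from $\infty$ to $0$, so (5) has exactly one root in this range. At that root, $e^{-\theta l}a_1(l)$ is a probability density with finite mean, and $e^{-\theta l}a(l)$ is continuous and decays exponentially. By the key renewal theorem [10, Ch. XI], $e^{-\theta L}Z(L,h)$ has a finite positive limit. ■

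We next solve (5). Put $z=hb/\theta\in(-1,1)$, so that
$$\theta=(4b)^{1/3}(1-z^2)^{-2/3},\qquad h=z\theta/b.$$
The map $z\mapsto h$ is an increasing diffeomorphism onto $\mathbb R$. Differentiating gives $\theta'(h)=4bz/(3+z^2)$, which takes every value in $(-b,b)$.

Fix $|k|<b$ and choose $h$ with $\theta'(h)=k$. Then $r=2(3-z^2)/(3+z^2)$, so $r-1=3(1-z^2)/(3+z^2)$ and $r+2=12/(3+z^2)$. Hence
$$\theta(h)-hk=(4b)^{1/3}\,\frac{3(1-z^2)^{1/3}}{3+z^2}=\Phi(k,b).\tag{6}$$
Let $K=[-b-k,b-k]$, and translate $I_L$ to $[0,L]$. We show that $\sigma_0(K)=\Phi(k,b)$.

*Upper bound.* Suppose that $|v-kL|\le b$. Every function in $kx^2/2+\mathcal W(K,L)$ extends to a member of $\mathcal F_{L+1,v}$, with constant second derivative on $[L,L+1]$. Integrating over these $v$ gives
$$2b\,e^{hkL-|h|b}\,G_1(\mathcal W(K,L))\le Z(L+1,h).$$
By Lemma 18 and (6), $\sigma_0(K)\le\Phi(k,b)$.

*Lower bound.* Fix $\delta>0$ with $2\sqrt\delta<b-|k|$. For $\xi>0$, the part of $Z(L,h)$ coming from $|v-kL|>\delta L$ is at most
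$$e^{-\xi(k+\delta)L}Z(L,h+\xi)+e^{\xi(k-\delta)L}Z(L,h-\xi).$$
Since $\theta'(h)=k$, this is exponentially smaller than $Z(L,h)$ when $\xi$ is small. So for each large $L$ there is a $v$ with $|v-kL|\le\delta L$ and
$$\ln G_1(\mathcal F_{L,v})\ge(\Phi(k,b)-|h|\delta)L-o(L).\tag{7}$$

Subtract $kx^2/2$ from the members of $\mathcal F_{L,v}$. The resulting functions satisfy
$$w''\in K,\qquad w(0)=w'(0)=0,\qquad w'(L)=c:=v-kL,\qquad|w(L)|\le bL^2.$$
Sort them into $O(L^2)$ classes by the integer part of $w(L)$. By subadditivity, one of these classes, $\mathcal G$, still satisfies the bound (7).

Given $w_1,w_2\in\mathcal G$, put $w_1$ on $[0,L]$ and the mirror image of $w_2$ on $[L+J,2L+J]$, where $J=\sqrt\delta\,L$. Join them by the cubic whose value at $L+Js$, for $0\le s\le1$, is
$$w_1(L)+cJs(1-s)+(w_2(L)-w_1(L))(3s^2-2s^3).$$
Values and slopes match at both junctions. The second derivative of the cubic has absolute value at most $2|c|/J+6/J^2$, which is less than $b-|k|$ for large $L$.

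The glued function therefore belongs to $\mathcal W(K,2L+J)$. The samples above the two outer intervals are independent, so $G_1(\mathcal W(K,2L+J))\ge G_1(\mathcal G)^2$. It follows that
$$\sigma_0(K)\ge\frac{2(\Phi(k,b)-|h|\delta)}{2+\sqrt\delta}.$$
Letting $\delta\to0$ gives $\sigma_0(K)=\Phi(k,b)$.

Finally, for any $|k|\le b$,
$$\sigma([-b-k,b-k])=\lim_{\eta\downarrow0}\Phi(k,b+\eta)=\Phi(k,b),$$
and Theorem 8 is proved.
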